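# The maximal power for detecting row covariance of unknown orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the matrix normal model, no invariant test can detect a row covariance with given eigenvalues under every orientation of its eigenvectors. I ask how much power is available if invariance is dropped but the level must still hold for every column covariance. For an $n\times p$ data matrix, non-trivial power is possible if and only if $p>n$, a regime in which all invariant tests are constant. The main result is the limit of the maximin power against row covariances $I+\epsilon A$ when $p/n\to\gamma>1$. The smallest detectable $\epsilon$ is of order $n^{-1/(2r)}$, where $r$ is the first order at which a moment sequence built from $A$ and $\gamma$ fails to be positive. Every integer $r\ge2$ occurs, and some spectra cannot be detected at any polynomial rate. At the critical rate the maximin power is that of an explicit normal shift problem, and it is attained by a test of a moment inequality.

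## 1 Introduction

Consider a data matrix
$$Y=\Psi^{1/2}Z\Sigma^{1/2}\sim N_{n\times p}(0,\Sigma\otimes\Psi),$$
where $Z$ has independent standard normal entries, $\Psi$ is the row covariance and $\Sigma$ is the column covariance. We wish to test $H:\Psi=I$ with $\Sigma$ unrestricted. Write $\pi_\phi(\Sigma,\Psi)$ for the rejection probability of a test $\phi$. The test has level $\alpha\in(0,1)$ if $\pi_\phi(\Sigma,I)\le\alpha$ for every positive definite $\Sigma$.

Hoff (2016) studied the tests that are invariant under nonsingular linear transformations of the columns. They are constant if $p\ge n$. If $p<n$, his Theorem 2 shows that none has power above its level at $U\Psi U^T$ for all $U$ in the orthogonal group $\mathcal O_n$. This leaves open whether the limitation comes from invariance or from the model. The quantity that decides the matter is
$$\beta(\Psi)=\sup_{\phi\text{ of level }\alpha}\ \inf_{U\in\mathcal O_n}\pi_\phi(\Sigma_0,U\Psi U^T),\tag{1}$$
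where the supremum is over all tests. Here $\Sigma_0$ is the column covariance at which power is evaluated. A test may use it as a guess, but must keep its level however wrong the guess is. Column transformations preserve the class of level-$\alpha$ tests, so $\beta$ does not depend on $\Sigma_0$, and we take $\Sigma_0=I$.

If $\Sigma=I$ were also known under the null, this would be the usual problem of testing an identity covariance. For $p\asymp n$, a perturbation $I+\epsilon A$ with $\operatorname{tr}A=0$ and $\operatorname{tr}A^2\asymp n$ is then detectable at $\epsilon\asymp n^{-1/2}$, using the second moment of the sample spectrum (Cai and Ma, 2013; see also Hansen et al., 2026). Efron (2009) observed that this moment is useless when $\Sigma$ is unrestricted, because column correlation can account for any excess in it. He also tried an eigenvalue ratio, and found its null distribution to be sensitive to $\Sigma$. Other approaches rely on the orientation of $\Psi$. The tests of Chen and Liu (2018) and of Hoff (2016, Section 5) look for correlated pairs of rows, the former under eigenvalue and sparsity conditions on $\Sigma$. McCullagh (2008) gave marginal likelihoods for parametric models of $\Psi$. I know of no previous evaluation of (1).

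The answer is quite different from the one for known $\Sigma$. Let $p/n\to\gamma>1$, and suppose the rows form disjoint pairs with correlation $\epsilon$. If $n\epsilon^4\to h$, then
$$\beta(\Psi)\to\Phi\left(\frac{h\gamma(\gamma-1)}{\sqrt8}-z_\alpha\right),\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$
If only half of the rows are paired, the critical rate is $n^{-1/6}$ instead of $n^{-1/4}$. If the rows are correlated along a $d$-regular graph of large girth, the rate is $n^{-1/4}$ when $\gamma>d$, and no polynomial rate is detectable when $\gamma<d$. In each case the limiting spectral distribution of $YY^T/n$ is the same as for white noise.

In Section 2 I show that $\beta(\Psi)>\alpha$ exactly when $p>n$ and $\Psi$ is not a multiple of $I$. Section 3 constructs a test, and Section 4 proves a matching bound on the power of all tests. Section 5 combines these into the main result, Theorem 4, and gives examples. Section 6 discusses its scope.

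## 2 Power without invariance

### 2.1 Reduction to singular values

Call a test *spectral* if it depends only on the singular values of $Y$. Given a level-$\alpha$ test $\phi$, let $\bar\phi(Y)$ be the average of $\phi(UYV)$ over uniform $U\in\mathcal O_n$ and $V\in\mathcal O_p$. Then $\bar\phi$ is spectral and has level $\alpha$, and $\pi_{\bar\phi}(I,\Psi)$ is the average of $\pi_\phi(I,U\Psi U^T)$. Hence $\beta(\Psi)$ is the supremum of $\pi_\phi(I,\Psi)$ over spectral level-$\alpha$ tests.

For such tests, covariance on the longer side of the matrix can be moved to the shorter side. A familiar special case is the matrix $t$ distribution, which is both a row and a column mixture of normals (Dawid, 1981).

**Lemma 1.** *Let $a\le b$, let $Z$ be a $b\times a$ standard normal matrix, and let $W$ be an independent uniform $b\times a$ matrix with orthonormal columns. If $B$ is positive semidefinite and $C=W^TBW$, then $Z^TBZ\overset d=C^{1/2}Z^TZC^{1/2}$.*

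*Proof.* With $S=Z^TZ$ we have $Z\overset d=WS^{1/2}$, so $Z^TBZ\overset d=S^{1/2}CS^{1/2}$. This matrix has the same eigenvalues as $C^{1/2}SC^{1/2}$. Both laws in the lemma are invariant under orthogonal conjugation, and so are determined by the laws of their eigenvalues. ∎

For a spectral test, with $W$ of the appropriate dimensions, it follows that
$$\pi_\phi(\Sigma,\Psi)=\mathrm E\,\pi_\phi(\Sigma^{1/2}W^T\Psi W\Sigma^{1/2},\,I)\quad\text{if }p\le n,\tag{2}$$
$$\pi_\phi(\Sigma,\Psi)=\mathrm E\,\pi_\phi(I,\,\Psi^{1/2}W^T\Sigma W\Psi^{1/2})\quad\text{if }p\ge n.\tag{3}$$

### 2.2 When non-trivial power is possible

**Theorem 1.** *$\beta(\Psi)>\alpha$ if and only if $p>n$ and $\Psi$ is not a multiple of $I$.*

*Proof.* A multiple of $I$ gives a null distribution, and if $p\le n$ then (2) gives $\beta(\Psi)\le\alpha$.

Let $p>n$, and let $P$ be the law of the singular values under $I\otimes\Psi$. Suppose first that $P$ lies outside the $L^1$-closed convex hull of their null laws. By the Hahn–Banach theorem there is a bounded $f$ whose mean under $P$ exceeds the supremum $s$ of its null means. For small $\delta>0$, the test $\alpha+\delta(f-s)$ has level $\alpha$ and power above $\alpha$.

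Otherwise, a sequence of priors on $\Sigma$ gives null mixtures converging to $P$. These priors are tight, because $\|Z\Sigma Z^T\|$ is at least $\|\Sigma\|$ times an independent $\chi^2_n$ variable. So there is a random positive semidefinite $\Sigma$ for which the singular values of $Z\Sigma^{1/2}$ have law $P$. By Lemma 1 so do those of $C^{1/2}Z$, where $C=W^T\Sigma W$. Given $C$, the matrix $S=C^{1/2}ZZ^TC^{1/2}$ satisfies
$$\mathrm E\operatorname{tr}S=p\operatorname{tr}C,\qquad \mathrm E(\operatorname{tr}S)^2=p^2(\operatorname{tr}C)^2+2p\operatorname{tr}C^2,$$
$$\mathrm E\operatorname{tr}S^2=p(\operatorname{tr}C)^2+p(p+1)\operatorname{tr}C^2 .$$
This linear system is nonsingular for $p\ge2$. Therefore $\operatorname{tr}C$ has mean $\operatorname{tr}\Psi$ and variance zero, and $\mathrm E\operatorname{tr}C^2=\operatorname{tr}\Psi^2$. Since $n<p$, the trace of $W^T\Sigma W$ is constant in $W$ only if $\Sigma$ is a multiple of $I$. Thus $C=(\operatorname{tr}\Psi/n)I$ almost surely and $\operatorname{tr}\Psi^2=(\operatorname{tr}\Psi)^2/n$, so $\Psi$ is a multiple of $I$. ∎

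Some restriction on $\Sigma$ under the alternative, such as the one in (1), cannot be avoided.

**Proposition 1.** *Fix $\Psi$. If $\phi$ has level $\alpha$ and $\pi_\phi(\Sigma,U\Psi U^T)\ge\alpha$ for all $\Sigma$ and $U$, then equality holds for all $\Sigma$ and $U$.*

*Proof.* By continuity of power functions it is enough to prove this for $\bar\phi$. For $p\le n$ it follows from (2). For $p>n$, take $\Sigma=\operatorname{diag}(\Sigma_1,\delta I_{p-n})$ and let $\delta\to0$. The law of $YY^T$ converges in total variation to its law in the $n\times n$ model with covariance $\Sigma_1\otimes\Psi$, because the latter has a density. So $\bar\phi$, as a function of $n$ singular values, satisfies the hypotheses in the square model. There (2) and continuity force $\pi_{\bar\phi}(\Sigma_1^{1/2}\Psi\Sigma_1^{1/2},I)=\alpha$. Every positive definite matrix has the form $\Sigma_1^{1/2}\Psi\Sigma_1^{1/2}$, so completeness of the Wishart family gives $\bar\phi=\alpha$ almost everywhere. ∎

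## 3 A test based on a moment inequality

Let $\mu_A$ denote the empirical distribution of the eigenvalues of a symmetric matrix $A$. From now on $n\to\infty$ and
$$\gamma_n=p/n\to\gamma\in(1,\infty),\qquad\Psi_n=I+\epsilon A_n,\qquad 0<\epsilon=\epsilon_n\to0,$$
where $\sup_n\|A_n\|<\infty$ and $\mu_{A_n}$ converges to a law $\mu$ that is not a point mass.

### 3.1 The implied column spectrum

A *formal law* is a linear functional $L$ on real polynomials in $x$ with $L(1)=1$. It need not be positive. Convergence and error bounds for formal laws refer to each fixed moment. The free cumulants $\kappa_j(L)$ are defined by
$$C_L\big(w(1+M_L(w))\big)=M_L(w),\qquad M_L(w)=\sum_{j\ge1}L(x^j)w^j,\quad C_L(w)=\sum_{j\ge1}\kappa_j(L)w^j .\tag{4}$$
Equivalently, the series $G(z)=L((z-x)^{-1})$ has inverse $K(w)=(1+C_L(w))/w$ (Nica and Speicher, 2006).

For $t>0$, let $L^{[t]}$ be the formal law with cumulants $t^{1-j}\kappa_j(L)$. This operation commutes with affine changes of variable and is undone by $L\mapsto L^{[1/t]}$. Also,
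$$L^{[t]}(x^j)=t^{1-j}L(x^j)+\text{a polynomial in the lower moments of }L.\tag{5}$$
For $t>1$ this is free compression, which describes the spectrum of the matrix $W^T\Sigma W$ in (3). The inverse operation is called free decompression by Ameli et al. (2025).

Thus a column covariance $I+\epsilon B$ would imitate $\Psi_n$ if $B$ had spectral distribution
$$L=\mu^{[1/\gamma]}.$$
But $L$ may not be a probability distribution. To measure its failure to be one, define
$$\Delta_j=\inf\{L(Q^2):Q\text{ monic of degree }j\}.$$
If $\Delta_1,\dots,\Delta_{r-1}>0$, then $\Delta_r$ is attained at a unique polynomial $Q_r$ and equals $\det[L(x^{i+j})]_{i,j=0}^r/\det[L(x^{i+j})]_{i,j=0}^{r-1}$. In terms of $\kappa_j=\kappa_j(\mu)$,
$$\Delta_1=\gamma\kappa_2>0,\qquad\Delta_2=\gamma^2\kappa_2^2+\gamma^3(\kappa_4-\kappa_3^2/\kappa_2).\tag{6}$$
The positivity of $\Delta_1$ is a form of Efron's observation. The later $\Delta_j$ can be negative.

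### 3.2 Estimation of the implied spectrum

We use the standard moment estimator of the spectrum of $\Sigma$ (see Rao et al., 2008). This is the formal law $\hat L$ given by
$$\hat L(x^j)=\kappa_j(\mu_{YY^T/n})/\gamma_n,\qquad j\ge1 .$$

Two published results are needed. Let the covariance of $Y$ be $\Sigma_n\otimes I$, with $\|\Sigma_n\|$ bounded and $\mu_{\Sigma_n}\to\nu$, and let $S_n$ be the law with free cumulants $\gamma_n\mu_{\Sigma_n}(x^j)$. For any limiting ratio $\gamma\in(0,\infty)$, the variables $n(\mu_{YY^T/n}-S_n)(x^j)$ have a joint normal limit that depends only on $\gamma$ and $\nu$ (Bai and Silverstein, 2004, Theorem 1.1).

Next, let $f_k$ be the shifted Chebyshev polynomial defined by
$$f_k\big(1+\gamma+\sqrt\gamma(\zeta+\zeta^{-1})\big)=\zeta^k+\zeta^{-k}.$$
If $\Sigma_n=I$, the limiting variance of $\operatorname{tr}f_k(YY^T/n)$ is $2k$. This is the Wishart variance formula of Lytova and Pastur (2009, Section 4) in the Chebyshev basis.

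**Lemma 2.** *Let the covariance of $Y$ be either $D_n\otimes I$ or $I\otimes D_n$, with $\|D_n\|$ bounded. Put $L_n^*=\mu_{D_n}$ in the first case and $L_n^*=\mu_{D_n}^{[1/\gamma_n]}$ in the second. Then $\hat L=L_n^*+O_P(1/n)$, uniformly over bounded sets of $D_n$. If $\mu_{D_n}\to\delta_1$, then in both cases*
$$N_n=p(\hat L-L_n^*)\big((x-1)^k\big)\ \overset d\to\ N(m_k,\,2k\gamma^k),$$
*where $m_k$ depends only on $k$ and $\gamma$.*

*Proof.* In the first case, pass to subsequences along which $\mu_{D_n}$ converges, and apply the Bai–Silverstein theorem and the delta method. This gives everything except the value of the variance. The same argument for $Y^T$ shows that in the second case $\mu_{D_n}$ is estimated by $\check L(x^j)=\gamma_n\kappa_j(\mu_{Y^TY/p})$.

The two estimators are related exactly. By (4), the inverse series satisfy $C^{-1}(u)=(1+u)M^{-1}(u)$. Let $a(u)$ be $M^{-1}(u)$ for $\mu_{YY^T/n}$. The corresponding series for $\mu_{Y^TY/p}$ is $\gamma_na(\gamma_nu)$, and therefore
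$$C_{\hat L}^{-1}(u)=(1+u)(1+\gamma_nu)\,a(\gamma_nu),\qquad C_{\check L}^{-1}(u)=(1+u)(\gamma_n+u)\,a(u).$$
It follows that $C_{\check L}(\gamma_nw)=\gamma_nC_{\hat L}(w)$, that is, $\hat L=\check L^{[1/\gamma_n]}$. Another use of the delta method gives the second case. The two limit laws agree because the two cases coincide when $D_n=I$.

To find the variance, consider the map from $S=\mu_{YY^T/n}$ to $\hat L$, and linearize it at the point where $\hat L=\delta_1$. Dots denote first variations, which vanish on constants. The transforms of $S$ satisfy $G(K(w))=w$ and $K(w)=1/w+\gamma\hat L(x/(1-wx))$. Hence $\dot K=-K'\dot G(K)$, and integration in $w$ gives
$$\gamma\dot L\big(\log(1-wx)\big)=\dot S\big(\log\{w(K(w)-x)\}\big).$$
Put $u=w/(1-w)$, so that $1-wx=(1-w)(1-u(x-1))$. At the base point $K=1+\gamma+1/u+\gamma u$. Writing $x=1+\gamma+\sqrt\gamma(\zeta+\zeta^{-1})$, we get
$$u(K-x)=(1-\sqrt\gamma u\zeta)(1-\sqrt\gamma u/\zeta).$$
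The coefficients of $u^k$ now give $\gamma\dot L((x-1)^k)=\gamma^{k/2}\dot S(f_k)$. So the limiting variance of $N_n$ is $2k\gamma^k$. ∎

### 3.3 The test

Under the null, $\hat L(Q^2)$ estimates a nonnegative quantity. Fix $r$, put $k=2r$, and choose $\eta_n\to0$ with $\epsilon/\eta_n\to0$. The choice $\eta_n=1/\log n$ serves for all polynomial rates. Let $\mathcal Q_n$ consist of the polynomials $(x-1)^r+\sum_{j<r}q_j(x-1)^j$ with all $|q_j|\le\eta_n$, and let
$$T=\min_{Q\in\mathcal Q_n}p\,\hat L(Q^2).$$
Let $t_n$ be the $\alpha$-quantile of $p\hat L((x-1)^k)$ when $Y=Z$, which can be simulated. With $c=(2+\sqrt\gamma)^2$, define
$$\phi_n=1\{T<t_n,\ \|Y\|^2\le cn\}.$$

**Theorem 2.** *The test satisfies $\limsup_n\sup_\Sigma\pi_{\phi_n}(\Sigma,I)\le\alpha$, where the supremum is over all positive definite matrices. If $\Delta_1,\dots,\Delta_{r-1}>0>\Delta_r$ and $n\epsilon^{2r}\to h\in[0,\infty]$, then*
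$$\liminf_n\pi_{\phi_n}(I,\Psi_n)\ge\Phi\left(\frac{h|\Delta_r|}{2\sqrt r\,\gamma^{r-1}}-z_\alpha\right).$$

*Proof.* Let $\sigma=2\sqrt r\,\gamma^r$. By Lemma 2, $t_n\to m_k-\sigma z_\alpha$, and in either case of that lemma
$$p\hat L(Q^2)=pL_n^*(Q^2)+N_n+o_P(1)\quad\text{uniformly in }Q\in\mathcal Q_n.\tag{7}$$

Take any null sequence $\Sigma_n$. Along a subsequence, one of three cases holds.

* If $\|\Sigma_n\|>2c$, the rejection probability is at most $\Pr(\chi^2_n\le n/2)\to0$.
* If $\|\Sigma_n\|\le2c$ and $\mu_{\Sigma_n}\to\nu\ne\delta_1$, then $T/p\to\nu((x-1)^k)>0$ in probability, and the rejection probability again tends to zero.
* If $\|\Sigma_n\|\le2c$ and $\mu_{\Sigma_n}\to\delta_1$, then (7) gives $T\ge N_n+o_P(1)$, and the rejection probability is at most $\alpha+o(1)$.

Under the alternative, $\|Y\|^2/n\to(1+\sqrt\gamma)^2<c$ in probability. The polynomial $Q(x)=\epsilon^rQ_r((x-1)/\epsilon)$ eventually belongs to $\mathcal Q_n$, and
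$$pL_n^*(Q^2)=p\epsilon^k\mu_{A_n}^{[1/\gamma_n]}(Q_r^2)\to\gamma h\Delta_r .$$
By (7), the lower limit of the power is at least $\Phi(\gamma h|\Delta_r|/\sigma-z_\alpha)$. ∎

Multiplying $\phi_n$ by a constant tending to one makes its level at most $\alpha$ for every $n$. So the same lower bound holds for $\beta(\Psi_n)$.

## 4 A bound on the power of all tests

We will show that a spectral test can distinguish two nearby spectra only through the first moment in which they differ, and find the sharp constant in that statement. Moment matching and quadrature are established tools for mixture models (Lindsay, 1989; Wu and Yang, 2020). Moment-matched matrix ensembles appear in the lower bounds of Fanizza et al. (2026), and paths of spectra with fixed moments in those of Yang (2026). Here one of the two spectra is prescribed, and the exact limiting power is required.

Throughout this section $k\ge4$ is fixed and $n\epsilon^k$ is bounded. For a spectral test $\phi$ and a fixed $R$, write
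$$F(\Psi)=\pi_\phi(I,\Psi),\qquad f(x)=F(I+\epsilon\operatorname{diag}(x)),\quad x\in[-R,R]^n .$$
All error terms are uniform in $\phi$ and $x$. Put $c_k=\gamma^{k/2}/\sqrt{2k}$ and $J(u)=\Phi'(\Phi^{-1}(u))$, with $J(0)=J(1)=0$.

### 4.1 Derivatives of the power function

Suppose that the numbers $\lambda_i=1+\epsilon x_i$ are distinct. Let $\Lambda=\operatorname{diag}(\lambda)$ and $g_i=\partial F(\Lambda)/\partial\lambda_i$. For a tuple $\mathbf i=(i_1,\dots,i_j)$ of distinct indices, define the divided difference and the cycle statistic
$$g[\mathbf i]=\sum_{l=1}^j\frac{g_{i_l}}{\prod_{l'\ne l}(\lambda_{i_l}-\lambda_{i_{l'}})},\qquad X_{\mathbf i}=\operatorname{tr}\big[(\mathbf z_{i_1}\mathbf z_{i_1}^T-I)\cdots(\mathbf z_{i_j}\mathbf z_{i_j}^T-I)\big],$$
where $\mathbf z_i\in\mathbb R^p$ is row $i$ of $Z$. Related cycle sums were used by Kong and Valiant (2017). Part (c) below is essentially the limit theorem for signed cycles of Banerjee and Ma (2018).

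**Lemma 3.**

*(a) $2\lambda_{i_1}\cdots\lambda_{i_j}\,g[\mathbf i]=\mathrm E[\phi(\Lambda^{1/2}Z)X_{\mathbf i}]$.*

*(b) For fixed $j$, the average of $g[\mathbf i]^2$ over all $j$-tuples is $O(1)$.*

*(c) The sum over $k$-tuples $\xi_n=(2kn^kp^k)^{-1/2}\sum_{\mathbf i}X_{\mathbf i}$ has bounded second moment and converges in law to $N(0,1)$.*

*Proof.* (a) Set $i_{j+1}=i_1$ and
$$\Psi(s)=\Lambda+\sum_{l=1}^js_l\big(e_{i_l}e_{i_{l+1}}^T+e_{i_{l+1}}e_{i_l}^T\big).$$
We compute $\partial_{s_1}\cdots\partial_{s_j}F(\Psi(s))$ at $s=0$ in two ways.

For $j\ge3$, the characteristic polynomial of the perturbed block is $\prod_l(z-\lambda_{i_l})-2s_1\cdots s_j$, up to terms divisible by some $s_l^2$. Up to such terms, the eigenvalue $\lambda_{i_l}$ therefore moves by $2s_1\cdots s_j/\prod_{l'\ne l}(\lambda_{i_l}-\lambda_{i_{l'}})$. Since $F$ depends only on eigenvalues, the derivative is $2g[\mathbf i]$. The same value is obtained for $j=1$ and $j=2$, where the polynomials are $z-\lambda_{i_1}-2s_1$ and $(z-\lambda_{i_1})(z-\lambda_{i_2})-(s_1+s_2)^2$.

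On the other hand, $\partial_{s_l}$ acts on the normal density of $Y$ as $\sum_{a=1}^p\partial^2/\partial y_{i_la}\partial y_{i_{l+1}a}$. In the product of these operators, row $i_l$ is differentiated twice, in columns $a_{l-1}$ and $a_l$ say, with $a_0=a_j$. At $s=0$ this multiplies the density by
$$(z_{i_la_{l-1}}z_{i_la_l}-\delta_{a_{l-1}a_l})/\lambda_{i_l}.$$
Multiplying over $l$ and summing over $a_1,\dots,a_j$ gives (a).

(b) Statistics $X_{\mathbf i}$ with different index sets are orthogonal, because the factors are independent and have mean zero. Within a row,
$$\mathrm E(z_az_b-\delta_{ab})(z_{a'}z_{b'}-\delta_{a'b'})=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'},$$
so $\mathrm EX_{\mathbf i}^2\le(2p)^j$. Taking one tuple for each index set, Bessel's inequality gives $\sum(\mathrm E\phi X_{\mathbf i})^2\le(2p)^j$. Divide by $\binom nj$ and use (a).

(c) By the calculation in (b), the terms of $\sum X_{\mathbf i}$ with a repeated column index have total variance $O(n^kp^{k-1})$, and can be dropped. Each remaining term is the product of the entries of $Z$ along a $2k$-cycle in the complete bipartite graph on rows and columns. Each cycle occurs $2k$ times, and there are $N\sim n^kp^k/(2k)$ cycles. So it is enough to consider $N^{-1/2}$ times the sum over cycles.

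A collection of $m$ cycles contributes to the $m$th moment only if each of its edges is used at least twice. It then has at most $km$ vertices, and collections with fewer are negligible because $N^{m/2}\asymp n^{km}$. If there are exactly $km$, each vertex lies on exactly two cycles, which must share both edges at that vertex. The cycles then coincide in vertex-disjoint pairs. Counting pairings gives the standard normal moments. ∎

The next lemma says that the gradient of $f$ is nearly a polynomial in the eigenvalues, with a controlled leading coefficient.

**Lemma 4.** *For each $x\in[-R,R]^n$ there are numbers $b_1,\dots,b_k=O(1)$ such that, uniformly in $i$,*
$$\frac{\partial f}{\partial x_i}=\sum_{j=1}^kb_j\epsilon^jx_i^{j-1}+O(\epsilon^{k+1}),\qquad|b_k|\le kc_kJ(f(x))+o(1).$$

*Proof.* By continuity and compactness we may assume the $x_i$ are distinct. Choose distinct indices $i_1,\dots,i_{2k}$ uniformly at random. Let $G_j=g[i_1,\dots,i_j]$, and let $\bar g$ be the mean of $G_k$.

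We first show that $G_k$ has variance $O(\epsilon^2)$. One can pass between two independent uniform $k$-sets by at most $k$ exchanges of an index, made in random order. Replacing an index $b$ by $a$ changes the divided difference by $\lambda_a-\lambda_b=O(\epsilon)$ times a divided difference on $k+1$ indices. By symmetry those $k+1$ indices form a uniform set, so the claim follows from Lemma 3(b).

Using Lemma 3(b) again, the quantity
$$\sum_{j=1}^{2k}G_j^2+\frac{(G_k-\bar g)^2}{\epsilon^2}+\frac1n\sum_{i\notin\{i_1,\dots,i_{2k}\}}g[i_1,\dots,i_{2k},i]^2$$
has bounded mean. Fix indices for which it is at most its mean. Newton's interpolation formula gives, for every $i$,
$$g_i=\sum_{j=1}^{2k}G_j\,\epsilon^{j-1}\prod_{l<j}(x_i-x_{i_l})+O(\sqrt n\,\epsilon^{2k}).$$
The remainder and the terms with $j>k$ are $O(\epsilon^k)$. Since $\partial f/\partial x_i=\epsilon g_i$, collecting powers of $x_i$ gives the expansion, with $b_k=G_k=\bar g+O(\epsilon)$.

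Averaging Lemma 3(a) over $k$-tuples gives $\bar g=kc_k\mathrm E[\phi\xi_n]+o(1)$. The law of $\xi_n$ involves neither $\phi$ nor $x$, and by Lemma 3(c) it can be coupled to a standard normal $\xi$ with $\mathrm E|\xi_n-\xi|\to0$. Finally, $0\le\phi\le1$ and $\mathrm E\phi=f(x)$, so the Neyman–Pearson lemma gives $|\mathrm E\phi\xi|\le J(f(x))$. ∎

### 4.2 Comparison of two spectra

Write $s_j(x)=\sum_ix_i^j$.

**Lemma 5.** *Let $x,x'\in[-R,R]^n$ be sequences such that*
$$\epsilon^j\{s_j(x)-s_j(x')\}\to0\quad(1\le j<k),\qquad\epsilon^k|s_k(x)-s_k(x')|\to D.$$
*For any sequence of spectral tests, $\limsup f(x')\le\alpha$ implies $\limsup f(x)\le\Phi(c_kD-z_\alpha)$.*

*Proof.* We construct a path from $x'$ to $x$, of $\ell^1$-length $O(n)$, along which $s_1,\dots,s_k$ change linearly. Assume $R\ge k+1$, and let $M$ be a constant to be chosen. In both $x$ and $x'$, replace the first $kM$ coordinates by $M$ copies of each of $1,\dots,k$. By Lemma 4 this changes $f$ by $O(\epsilon)$. It changes each $s_j$ by $O(1)$, so the hypotheses are preserved. Call these coordinates reserved.

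Let $v(y)=(y,y^2,\dots,y^k)$. For the $n'=n-kM$ other coordinates, let $d_i=v(x_i)-v(x_i')$, and let $\bar d$ be the average of the $d_i$. The Steinitz lemma states that vectors in the unit ball of $\mathbb R^k$ with sum zero can be ordered so that all partial sums have norm at most $k$ (Grinberg and Sevast'yanov, 1980). Order the coordinates by applying it to the $d_i-\bar d$. Move them one at a time from $x_i'$ to $x_i$, each at constant speed for a time $1/n'$. At time $t\in[0,1]$, their contribution to $(s_1,\dots,s_k)$ has changed by
$$tn'\bar d+w(t).$$
Here $w(0)=w(1)=0$, $w'(t)=O(n)$, and $\|w(t)\|$ is bounded by a constant depending only on $k$ and $R$.

We cancel $w(t)$ using the reserved coordinates. The map $\Gamma(u)=\sum_{l=1}^kv(u_l)$ has a nonsingular Jacobian, of Vandermonde type, at $u^0=(1,\dots,k)$. If $M$ is large enough, its local inverse defines
$$u(t)=\Gamma^{-1}\big(\Gamma(u^0)-w(t)/M\big),$$
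with $\|u(t)-u^0\|\le1$ and $u'(t)=O(n)$. Place $M$ reserved coordinates at each $u_l(t)$. The resulting path $x(t)$ is piecewise smooth, has $\sum_i|x_i'(t)|=O(n)$, and makes $s_1,\dots,s_k$ linear in $t$.

By Lemma 4,
$$\frac d{dt}f(x(t))=\sum_{j=1}^k\frac{b_j(t)}j\,\epsilon^j\{s_j(x)-s_j(x')\}+O(n\epsilon^{k+1}).$$
In absolute value this is at most $c_kD\,J(f(x(t)))+o(1)$, uniformly in $t$. So for each $\delta>0$,
$$\int_{f(x')}^{f(x)}\frac{du}{J(u)+\delta}\le c_kD+o(1).$$
Let $n\to\infty$ and then $\delta\to0$, and use $(\Phi^{-1})'=1/J$. ∎

### 4.3 A least favorable column covariance

**Theorem 3.** *Let $r\ge2$. If $\Delta_1,\dots,\Delta_{r-1}>0$ and $n\epsilon^{2r}\to h<\infty$, then*
$$\limsup_n\beta(\Psi_n)\le\Phi\left(\frac{h|\Delta_r|}{2\sqrt r\,\gamma^{r-1}}-z_\alpha\right).$$

*Proof.* Put $k=2r$ and $L_n=\mu_{A_n}^{[1/\gamma_n]}$, so that $L_n\to L$. For large $n$, $L_n$ is positive definite on polynomials of degree less than $r$, and its monic orthogonal polynomial $Q_{r,n}$ of degree $r$ converges to $Q_r$. Gaussian quadrature gives a probability measure $\nu_n$ on the $r$ real zeros of $Q_{r,n}$ that agrees with $L_n$ up to degree $k-1$. (The sign of $\Delta_r$ is irrelevant, since raising the $k$th moment does not change $Q_{r,n}$.) As $\nu_n(Q_{r,n}^2)=0$,
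$$\nu_n(x^k)-L_n(x^k)=-L_n(Q_{r,n}^2)\to-\Delta_r .$$
Round the weights of $\nu_n$ to multiples of $1/p$. This gives a $p\times p$ diagonal matrix $B_n$, of bounded norm, with $\mu_{B_n}=\nu_n+O(1/n)$.

Let $C_n=W^TB_nW$, with $W$ as in (3). We claim that
$$\mu_{C_n}=\mu_{B_n}^{[\gamma_n]}+O_P(1/n).\tag{8}$$
Fix $\tau>\sup\|B_n\|$. By Lemma 1, $\hat L$ has the same distribution under $(B_n+\tau I)\otimes I$ as under the mixture of the models $I\otimes(C_n+\tau I)$. By the two cases of Lemma 2, under this mixture it is within $O_P(1/n)$ of both $\mu_{B_n+\tau I}$ and $\mu_{C_n+\tau I}^{[1/\gamma_n]}$. This proves (8).

Since $L_n^{[\gamma_n]}=\mu_{A_n}$, equations (5) and (8) give
$$\operatorname{tr}C_n^j-\operatorname{tr}A_n^j=O_P(1)\quad(j<k),\qquad n^{-1}(\operatorname{tr}C_n^k-\operatorname{tr}A_n^k)\overset P\to-\gamma^{1-k}\Delta_r .$$

Now take any sequence of spectral level-$\alpha$ tests. The level condition at $\Sigma=I+\epsilon B_n$, together with (3), gives $\mathrm EF(I+\epsilon C_n)\le\alpha$. On an event of probability tending to one, the $O_P(1)$ terms above are at most $\epsilon^{-1/2}$, and the last difference is within a deterministic $o(1)$ of its limit. This event contains a realization of $C_n$ with $F(I+\epsilon C_n)\le\alpha+o(1)$.

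Let $x'$ be the eigenvalues of that realization, and $x$ those of $A_n$. Lemma 5 applies with $D=h\gamma^{1-k}|\Delta_r|$, and $c_kD=h|\Delta_r|/(2\sqrt r\,\gamma^{r-1})$. ∎

## 5 The limiting maximin power

We can now state the main result.

**Theorem 4.** *Let $p/n\to\gamma\in(1,\infty)$ and $\Psi_n=I+\epsilon A_n$, where $\epsilon\to0$, $\|A_n\|$ is bounded, and $\mu_{A_n}$ converges to a nondegenerate law $\mu$. Compute the $\Delta_j$ from the formal law with free cumulants $\gamma^{j-1}\kappa_j(\mu)$.*

*(a) If $\Delta_1,\dots,\Delta_{r-1}>0>\Delta_r$ and $n\epsilon^{2r}\to h\in[0,\infty]$, then*
$$\beta(\Psi_n)\to\Phi(\theta-z_\alpha),\qquad\theta=\frac{h|\Delta_r|}{2\sqrt r\,\gamma^{r-1}},$$
*and the test of Section 3.3 attains this limit.*

*(b) If $\Delta_j>0$ for all $j$, then $\beta(\Psi_n)\to\alpha$ whenever $\epsilon=O(n^{-a})$ for some $a>0$.*

*Proof.* Part (a) combines Theorems 2 and 3. For (b), apply Theorem 3 with $r\ge2$ so large that $2ra>1$, and note that $\beta\ge\alpha$ always. ∎

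The remaining possibility is that the first nonpositive $\Delta_r$ is zero. Theorem 3 then shows that the rate $n^{-1/(2r)}$ is undetectable, but I have not determined the critical rate. For a given $\mu$ this happens for at most countably many $\gamma$. Indeed, each Hankel determinant is a polynomial in $\gamma$. It is not identically zero, because the standardized moments of $\mu^{[1/\gamma]}$ tend to those of the semicircle law as $\gamma\to0$.

### 5.1 Examples

**Equal clusters:** Let the rows form clusters of fixed size $m\ge2$, with correlation $\epsilon$ within clusters. Then $\mu$ has two atoms and variance $m-1$. A two-point law has $\Delta_2=0$ at $\gamma=1$, so (6) gives $\Delta_2=-(m-1)^2\gamma^2(\gamma-1)$. The critical rate is $n^{-1/4}$, and $\theta=h(m-1)^2\gamma(\gamma-1)/\sqrt8$.

**Partial pairing:** Let half of the rows form pairs and the rest be independent. Then $\mu=\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$, which has $(\kappa_2,\kappa_4,\kappa_6)=(\frac12,0,-\frac18)$. Hence
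$$\Delta_2=\gamma^2/4,\qquad\Delta_3=L(x^6)-L(x^4)^2/L(x^2)=-\gamma^3(\gamma^2-1)/8 .$$
For every $\gamma>1$ the critical rate is $n^{-1/6}$, and $\theta=h\gamma(\gamma^2-1)/(16\sqrt3)$.

**Regular networks:** Let $A_n$ be the adjacency matrix of a $d$-regular graph whose girth tends to infinity. The case $d=2$ includes a circular first-order moving average. Here $\mu$ is the Kesten–McKay law, whose free cumulants are $d$ times those of $\frac12(\delta_{-1}+\delta_1)$ (McKay, 1981; Nica and Speicher, 2006). So $\kappa_2=d$, $\kappa_4=-d$ and $\Delta_2=-d\gamma^2(\gamma-d)$. If $\gamma>d$, the critical rate is $n^{-1/4}$ and $\theta=hd\gamma(\gamma-d)/\sqrt8$.

If $\gamma<d$, then $L$ is a dilation of the free convolution power of $\frac12(\delta_{-1}+\delta_1)$ of order $d/\gamma>1$. This is a probability law with an absolutely continuous part, so all $\Delta_j$ are positive and no polynomial rate is detectable. The transition therefore occurs at $d$ columns per row.

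**Corollary 1.** *Every rate $n^{-1/(2r)}$ with $r\ge2$ occurs. It is the critical rate whenever $\mu$ is supported on exactly $r$ points and $\gamma>1$ is close enough to 1.*

*Proof.* At $\gamma=1$ we have $\Delta_1,\dots,\Delta_{r-1}>0$, and this persists nearby. Let $Q$ be the monic polynomial of degree $r$ that vanishes at the atoms, so that $\mu(Q^2)=0$. Let dots denote derivatives in $\gamma$ at $\gamma=1$. The transforms of $\mu^{[1/\gamma]}$ satisfy $\dot K=wK'+1/w$, and hence $\dot G=-G-G'/G$. The residue theorem gives
$$\dot L(Q^2)=-\sum_yQ(y)^2<0,$$
where $y$ runs over the $r-1$ zeros of $G$, which lie strictly between the atoms. So $\Delta_r\le L(Q^2)<0$ for $\gamma$ slightly above 1. ∎

### 5.2 An inexact guess of the column covariance

The result extends to alternatives under which the column covariance also departs from its guessed value, in unknown directions.

**Corollary 2.** *Let $\Sigma_n=I+\epsilon B_n$, with $\|B_n\|$ bounded and $\mu_{B_n}\to\nu$. Theorem 4 holds for*
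$$\sup_{\phi\text{ of level }\alpha}\ \inf_{U\in\mathcal O_n,\,V\in\mathcal O_p}\pi_\phi(V\Sigma_nV^T,U\Psi_nU^T)$$
*if the $\Delta_j$ are computed from the free cumulants $\gamma^{j-1}\kappa_j(\mu)+\kappa_j(\nu)$.*

*Proof.* Averaging again reduces the problem to spectral tests. By (3) their power is $\mathrm EF(I+\epsilon A_n')$, where $A_n'=A_n+W^TB_nW+O(\epsilon)$ in operator norm. The proof of (8) applies to any bounded $B_n$. Also, $W^TB_nW$ is orthogonally invariant and so is asymptotically free of $A_n$ (Collins and Śniady, 2006). Hence $\mu_{A_n'}$ converges in probability to the law with cumulants $\kappa_j(\mu)+\gamma^{1-j}\kappa_j(\nu)$. Theorems 2 and 3 apply to every bounded sequence with this limit, and the test does not depend on the sequence. The result follows by bounded convergence along almost surely convergent subsequences. ∎

In particular, an error of norm $o(\epsilon)$ in the guess costs nothing. For paired rows and a semicircular $\nu$ of variance $v$, we get $\Delta_2=(\gamma+v)^2-\gamma^3$. The rate $n^{-1/4}$ then survives exactly when $v<\gamma(\sqrt\gamma-1)$.

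## 6 Discussion

If $Y$ has mean $XB^T$ with $X$ of rank $q$, the reduction in Hoff (2016, Section 2.2) turns the residuals into a mean-zero matrix with $n-q$ rows. The results above then apply to tests based on residuals. For $p\le n-q$, his negative conclusion is a property of the model and holds without invariance. For $p>n-q$, power is available at a specified column covariance. The reason is that a column covariance acts on the singular values only through a random compression of itself, and the spectra of such compressions obey inequalities that a row covariance need not obey.

The criterion (1) takes the worst case over eigenvectors, so the examples in Section 5.1 are statements about spectra. If the dependence is known to be sparse in the given coordinates, tests that search over pairs of rows can detect smaller correlations. The calibration of the test in Section 3.3 uses normality. It is also asymptotic, and at rates as slow as $n^{-1/4}$ the limiting formula may require large $n$ to be accurate.

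Two cases remain open, besides the exceptional values of $\gamma$. One is $p/n\to\infty$, which is typical of gene expression data. The other is the local power when the unknown part of $\Sigma$ under the alternative is of larger order than $\epsilon$.
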